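# Limits of direct estimation of the index coefficient by U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density-weighted average derivative estimator of the index in a single-index model is a U-statistic, and its root-$n$ theory needs a smooth design density. Hristache, Juditsky and Spokoiny avoided this requirement by iteration. We determine how well any U-statistic of low order can do without it. Suppose that the link has a bounded second derivative, its mean slope is bounded below, the errors are Gaussian, and the design density on $[0,1]^d$, $d\ge2$, is only known to lie between two positive constants. We measure the worst-case root mean square error orthogonal to the index, for statistics whose mean along the index is at least one. For every order that exceeds a constant and is $o(\log n)$, the optimal error is $n^{-\min\{1/4,\,3/(2d+4)\}+o(1)}$. It is attained by an estimator built from small triangles of design points. Root-$n$ accuracy requires order at least a multiple of $\log n$. Logarithmic order suffices for $d=2,3$, while for $d\ge5$ the order must grow at least like a power of $n$.

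## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the single-index model

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g(\theta^\top x). \tag{1.1}$$

The $X_i$ have an unknown density $p$ on $Q=[0,1]^d$, $d\ge2$. The link $g$ is unknown, and the target is the unit vector $\theta$.

A direct method computes a vector that is nearly proportional to $\theta$ and normalizes it. The standard example is the average derivative estimator of Powell, Stock and Stoker (1989). It is a U-statistic

$$U=\binom nk^{-1}\sum_{i_1<\dots<i_k}H(Z_{i_1},\dots,Z_{i_k}) \tag{1.2}$$

of order $k=2$. Its bias corrections and its dependence on the bandwidth and on smoothness were studied by Härdle and Tsybakov (1993), Newey, Hsieh and Robins (2004), Schafgans and Zinde-Walsh (2010) and Cattaneo, Crump and Jansson (2014).

Hristache, Juditsky and Spokoiny (2001), henceforth HJS, replace smoothness of $p$ by a local nondegeneracy condition on the design points. For twice differentiable links they bound the error of an averaged local linear gradient by a multiple of

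$$h+\frac1{h\sqrt n},\qquad h\ge Cn^{-1/d},$$

which gives the rate $n^{-1/(4\vee d)}$. They then reach $n^{-1/2}$ by repeatedly adapting the windows to the current estimate; see also Hristache, Juditsky, Polzehl and Spokoiny (2001). These are upper bounds for particular procedures. They leave open whether a better kernel in (1.2), or one with a few more arguments, could do the work of the iteration.

We show that it cannot, and we find the best exponent. The kernel $H$ may be any symmetric integrable $\mathbb R^d$-valued function. It may depend on $n$ and be nonlinear in the responses. Polynomials in U-statistics are again U-statistics, so the class also contains least squares and instrumental variable estimators multiplied by their determinants. We fix the scale by requiring

$$\theta^\top\mathbf EU\ge1 \tag{1.3}$$

throughout the model. As in HJS, the relevant error is the component $\Pi_\theta U$, where $\Pi_\theta=I-\theta\theta^\top$. We measure it in root mean square, in the worst case over the model.

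Take Gaussian errors, links with bounded second derivative and mean slope bounded below, and densities between two positive constants. The results are then as follows.

| Dimension | Optimal error for $k_0\le k=o(\log n)$ | Order needed for error $O(n^{-1/2})$ |
|---|---|---|
| $d=2,3$ | $n^{-1/4+o(1)}$ | of exact order $\log n$ |
| $d=4$ | $n^{-1/4+o(1)}$ | at least $c\log n$ |
| $d\ge5$ | $n^{-3/(2d+4)+o(1)}$ | at least a power of $n$ |

Here $k_0$ is a constant. For $d\le4$, the exponent of the first step of HJS is therefore the best available to U-statistics of bounded order. For $d>4$, their exponent $1/d$ can be raised to $3/(2d+4)$ and no further. Unrestricted estimators attain $n^{-1/2}$ in every dimension.

We also treat links of smoothness $s\in(1,2]$ and densities of smoothness $\alpha$. Logarithmic order gives the rate $n^{-1/2}$ if $s+\alpha>d/2$, and polynomial order is necessary if $s+\alpha<d/2$. HJS remark that average derivatives need a very smooth design, and this proves the same for every U-statistic of order $n^{o(1)}$.

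The threshold $s+\alpha=d/2$ is familiar from fully nonparametric functional estimation; see Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). There it limits all estimators and is proved by testing mixtures. That method cannot give our bounds, since the minimax rate in (1.1) is parametric. Lower bounds for polynomial estimators in high-dimensional problems were obtained by Schramm and Wein (2022). We know of no earlier lower bound for the class (1.2) in the single-index model.

Section 2 describes the estimator. Section 3 states the results, and Section 4 proves them. General lemmas are collected in the Appendix.

## 2. Estimation procedure

We first explain the idea. A local linear fit needs $d+1$ neighboring points. Three points already give a vector nearly orthogonal to $\theta$. Put

$$u=X_2-X_1,\qquad v=X_3-X_1,\qquad \Omega=vu^\top-uv^\top,$$

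$$\Delta=(Y_2-Y_1)v-(Y_3-Y_1)u.$$

The vector $\Delta/2$ is the trapezoidal rule for $\oint f\,dx$ around the triangle. If $g'$ is Hölder of order $s-1$ and $|u|,|v|\le h$, then

$$\mathbf E[\Delta\mid X_1,X_2,X_3]=g'(\theta^\top X_1)\,\Omega\theta+O(h^{1+s}). \tag{2.1}$$

Since $\Omega$ is antisymmetric, the main term is orthogonal to $\theta$ for every shape of the triangle. Any weighted average keeps this property, so there is no need to estimate or invert $p$. Recovering the index from directions orthogonal to it is also the principle of contour regression [Li, Zha and Chiaromonte (2005)].

### 2.1. The triangle estimator

Partition $Q$ into cubes $Q_l$ of a fixed small side $\delta$. Let $\mu$ list the expectations of $1_{Q_l}(X)(1,X,XX^\top,Y,XY)$. Lemma 1 below provides a fixed vector polynomial $\mathsf P$ with $\theta^\top\mathsf P(\mu)\ge1/4$. It serves only to select the sign of $\theta$.

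1. For all $l$ and $1\le i,j\le d$, define
$$V_{lij}=h^{-2d-4}\,\mathbf E\big[1\{X_1\in Q_l,\ |u|\le h,\ |v|\le h\}\,\Omega_{ij}\Delta\big].$$
2. With adj denoting the adjugate and $C_0$ a large constant, define
$$\Sigma=\sum_{l,i,j}V_{lij}V_{lij}^\top,\qquad \beta_h=C_0\operatorname{adj}(\Sigma)\,\mathsf P(\mu).$$
This is a polynomial of some fixed degree $q$ in $(V,\mu)$.
3. Take $q$ disjoint subsamples of size $\lfloor n/q\rfloor$. On each, estimate $V$ by its U-statistic of order three and $\mu$ by sample means.
4. In every monomial of $\beta_h$, replace the $j$th factor by its estimate from the $j$th subsample. Average over permutations of the data and call the result $\hat\beta$.
5. Set $\hat\theta=\hat\beta/|\hat\beta|$, or any unit vector if $\hat\beta=0$.

The vector $\hat\beta$ is a U-statistic of order $k_0=3q$. The averaging in step 4 is needed only to give it the form (1.2).

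### 2.2. Choice of the bandwidth

We shall see that the squared error is at most a multiple of

$$h^{2s-2}+\frac1{nh^2}+\frac1{n^3h^{2d+2}}.$$

We therefore take

$$h=\lambda_n^{-1},\qquad \lambda_n=\min\{n^{1/(2s)},\,n^{3/(2s+2d)}\},\qquad \psi_n=\lambda_n^{1-s}. \tag{2.2}$$

If $d>2s$, then $nh^d\to0$. Most design points then have no neighbor within distance $h$, and the estimator works from the rare close triples.

## 3. Theoretical properties

### 3.1. Assumptions

Fix $s\in(1,2]$, $\alpha\ge0$, $\sigma>0$, $C_p>1$ and $L\ge2\sqrt d$.

**Assumption 1** (Errors). The $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ and independent of the design.

**Assumption 2** (Link function). On $[-\sqrt d,\sqrt d]$ we have $|g|\le L$, $|g'|\le L$ and $|g'(t)-g'(t')|\le L|t-t'|^{s-1}$. Moreover, $\mathbf Eg'(\theta^\top X)\ge1/2$.

**Assumption 3** (Design). We have $C_p^{-1}\le p\le C_p$ on $Q$. If $\alpha>0$, the Hölder norm satisfies $\|p-1\|_{C^\alpha}\le L$ as well.

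Let $\mathcal M_\alpha$ be the set of all such $(\theta,g,p)$. A density satisfying Assumption 3 is called *admissible*. Define

$$R_\alpha(n,k)=\inf_U\ \sup_{\mathcal M_\alpha}\big(\mathbf E|\Pi_\theta U|^2\big)^{1/2},$$

where $U$ ranges over the U-statistics of order $k$ that satisfy (1.3) on $\mathcal M_\alpha$. A U-statistic of order $k$ is also one of every higher order, so $R_\alpha(n,k)$ is nonincreasing in $k$.

Positive constants $c,C$ depend only on $d,s,\alpha,\sigma,C_p,L$. Throughout, $n$ exceeds a constant depending on the same quantities.

### 3.2. Accuracy of U-statistics of low order

**Theorem 1.** *Let Assumptions 1–3 hold with $\alpha=0$. For every element of $\mathcal M_0$ there is a number $a\in[2,C]$ such that the triangle estimator satisfies*

$$\mathbf E|\hat\beta-a\theta|^2\le C\psi_n^2.$$

*Consequently $\mathbf E|\hat\theta-\theta|^2\le C\psi_n^2$ and $R_0(n,k_0)\le C\psi_n$.*

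Our main result is the converse.

**Theorem 2.** *Under the same assumptions, for all $k\le\log n$,*

$$R_0(n,k)\ge\psi_n\exp\Big\{-C\sqrt{(k+\log\log n)\log n}\Big\}.$$

### 3.3. The order needed for root-$n$ accuracy

**Theorem 3.** *Let Assumptions 1–3 hold, and put $\gamma=s+\alpha$.*

(i) *For all $k\le n$,*
$$R_\alpha(n,k)\ge c\,(k\log n)^{-(d+1)}\,n^{-2\gamma/(2\gamma+d)}.$$

(ii) *If $\gamma>d/2$, then $R_\alpha(n,\lceil C\log n\rceil)\le Cn^{-1/2}$.*

(iii) *In every dimension, $R_\alpha(n,n)\le Cn^{-1/2}$.*

Parts (ii) and (iii) use known constructions, which are credited in their proofs. They are included to delimit the lower bounds. The next statement follows at once from Theorems 1–3.

**Corollary 1.** *Let $s=2$ and $\alpha=0$. If $k_0\le k_n=o(\log n)$, then*

$$R_0(n,k_n)=n^{-\min\{1/4,\,3/(2d+4)\}+o(1)}.$$

*If $R_0(n,k_n)=O(n^{-1/2})$, then $k_n\ge c\log n$ for large $n$, and for $d\ge5$,*

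$$\liminf_{n\to\infty}\frac{\log k_n}{\log n}\ge\frac{d-4}{2(d+1)(d+4)}.$$

*For $d=2,3$, order $\lceil C\log n\rceil$ suffices for the rate $n^{-1/2}$.*

### 3.4. Comments

The lower bounds use only links with $1/2\le g'\le3/2$, and they use (1.3) only for $f(x)=e_1^\top x$ and $p=1$. Thus monotonicity of the link does not help. Theorem 2 also remains true if the densities are required to be continuous, with no common modulus. Indeed, periodic mollification and Fatou's lemma show that the supremum of the risk is unchanged.

The lower bounds concern the quadratic risk of the vector $U$ before normalization. They make no claim about arbitrary nonlinear functions of $U$. The estimator of Härdle and Stoker (1989) and the first step of HJS have local random denominators and are not of bounded order, so the comparison with HJS in Section 1 is a comparison of rates.

We do not determine the order needed for root-$n$ accuracy when $\gamma=d/2$. Nor do we claim that the power of $n$ in the lower bound on $k_n$ is sharp.

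## 4. Proofs

### 4.1. Proof of Theorem 1

**Lemma 1.** *One can fix $\delta$ and a polynomial $\mathsf P$ so that, for every element of $\mathcal M_0$, we have $\theta^\top\mathsf P(\mu)\ge1/4$, and $g'(\theta^\top x)\ge1/4$ on at least one cube $Q_l$.*

*Proof.* The slope $g'(\theta^\top x)$ is at least $1/2$ somewhere in $Q$. This gives the second assertion for small $\delta$.

The conditional covariance of $X$ on $Q_l$ is at least $c\delta^2I$. Hence the population least squares slope $a_l$ on $Q_l$ is within $C\delta^{s-1}$ of $\nabla f$ on that cube. For small $\delta$, it follows that $\sum_l\mathbf P(X\in Q_l)a_l$ is within $1/8$ of $\mathbf E\nabla f(X)$. This sum is a continuous function of $\mu$ on the compact closure of the set of attainable values. Let $\mathsf P$ approximate it within $1/8$. □

By (2.1), $V_{lij}=V^0_{lij}+O(h^{s-1})$, where $V^0_{lij}$ is defined with $g'(\theta^\top X_1)\Omega\theta$ in place of $\Delta$. The vectors $V^0_{lij}$ are bounded and orthogonal to $\theta$. For a unit vector $w\perp\theta$ and the cube from Lemma 1,

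$$\sum_{i,j}w_i\theta_j\,w^\top V^0_{lij}
\ge\tfrac14h^{-2d-4}\,\mathbf E\big[1\{X_1\in Q_l,\ |u|,|v|\le h\}(w^\top\Omega\theta)^2\big]\ge c.$$

For the last inequality, note that $Q-X_1$ contains an orthant of the ball of radius $h$. After rescaling by $h$, the integral of $(w^\top\Omega\theta)^2$ over $u,v$ in this orthant is a positive continuous function of the orthonormal pair $(w,\theta)$.

By the Cauchy–Schwarz inequality, $\Sigma^0=\sum V^0_{lij}(V^0_{lij})^\top$ has all its eigenvalues on $\theta^\perp$ in $[c,C]$. Also $\Sigma^0\theta=0$. So $\operatorname{adj}(\Sigma^0)$ is a multiple of $\theta\theta^\top$ with coefficient in $[c,C]$. For large $C_0$ we obtain

$$\beta_h=a\theta+O(h^{s-1}),\qquad a\in[2,C].$$

The symmetrized kernel of $V_{lij}$ is bounded by $Ch^{-2d-1}(|Y_1|+|Y_2|+|Y_3|)$. It vanishes unless the three design points have diameter at most $2h$. Its conditional expectation given $m$ observations thus has second moment at most $Ch^{-(m-1)d-2}$. By the variance formula of Hoeffding (1948), the estimate of $V_{lij}$ has variance at most

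$$C\sum_{m=1}^3n^{-m}h^{-(m-1)d-2}.$$

The first and third terms are at most $\psi_n^2$ by (2.2), and the second is their geometric mean. Lemma 3 gives $\mathbf E|\hat\beta-\beta_h|^2\le C\psi_n^2$. This proves the first assertion, which implies (1.3) for large $n$. Finally, $|\hat\theta-\theta|\le2|\hat\beta-a\theta|/a$. □

### 4.2. Linearization

Both lower bounds start by differentiating $\mathbf EU$ at a linear regression function $b^\top x$. The derivative is a polynomial in $p$ and, up to a negligible error, a polynomial in $b$.

Write $\chi_\xi(x)=e^{i\xi^\top x}$ and $\langle\xi\rangle=1+|\xi|$. Let $\mathbb S$ be the unit sphere, with uniform probability measure $db$. For functions $G_b\in L_2(Q^k)$, $b\in\mathbb S$, and bounded complex functions $u,p$, put

$$T_b(u,p)=\int G_b(x_1,\dots,x_k)\,u(x_1)\prod_{i=1}^kp(x_i)\,dx,$$

$$G^p_{b,j}(x_1,\dots,x_j)=\int G_b(x_1,\dots,x_k)\prod_{i>j}p(x_i)\,dx_i.$$

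**Proposition 1.** *Let $3\le k\le n$. Suppose that $U$ has order $k$ and satisfies (1.3) and $\mathbf E|\Pi_\theta U|^2\le r^2$ on $\mathcal M_\alpha$. Then there are an integer $D\in[k,Ck\log n]$ and functions $G_b$, symmetric in $x_2,\dots,x_k$ and polynomial of degree at most $D+1$ in $b$, such that for all $b\in\mathbb S$ and all admissible $p$,*

$$|T_b(\chi_{tb},p)|\le CDr\langle t\rangle^s,\qquad t\in\mathbb R, \tag{4.1}$$

$$\|G^p_{b,j}\|_{L_2(Q^j)}\le Ckr\,n^{j/2},\qquad j=1,2,3. \tag{4.2}$$

*Moreover, for a fixed Schwartz function $W$,*

$$1\le CDr+\int|W(\xi)|\,|T_{e_1}(\chi_\xi,1)|\,d\xi. \tag{4.3}$$

*Proof.* By Lemma 2, everywhere on $\mathcal M_\alpha$,

$$\mathbf E\big|\mathbf E[\Pi_\theta H\mid Z_1,\dots,Z_j]\big|^2\le n^jr^2,\qquad 0\le j\le k. \tag{4.4}$$

Let $\mathbf E_0$ refer to $f=0$ and $p=1$. For $f(x)=\pm e_i^\top x$, the average of the two likelihood ratios of $k$ observations with respect to this law is at least $e^{-k/(2\sigma^2)}$. Since $|H|^2\le|\Pi_{e_1}H|^2+|\Pi_{e_2}H|^2$, (4.4) gives

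$$\mathbf E_0|H|^2\le2e^{k/(2\sigma^2)}n^kr^2. \tag{4.5}$$

For $x\in Q^k$ and $y\in\mathbb R^k$, let $\mathcal H(x,y)=\mathbf EH\big((x_i,y_i+\varepsilon_i)_{i\le k}\big)$. The Hermite expansion of $H$ gives

$$\mathcal H(x,y)=\sum_{\nu\in\mathbb N_0^k}c_\nu(x)\frac{(y/\sigma)^\nu}{\sqrt{\nu!}},\qquad
\bar H(x)^2:=\sum_\nu|c_\nu(x)|^2,\qquad \|\bar H\|_2^2=\mathbf E_0|H|^2.$$

Let $\mathcal P$ be the part of this series with $|\nu|\le D$, where $D=\lceil C_1k\log n\rceil$. For complex $y$ with $\max_i|y_i|\le L+1$ and large $C_1$,

$$|\mathcal H-\mathcal P|\le\bar H\Big(\sum_{j>D}\frac{(k(L+1)^2/\sigma^2)^j}{j!}\Big)^{1/2}\le e^{-D/2}\bar H.$$

By Cauchy's estimate, $\partial_{y_1}(\mathcal H-\mathcal P)$ obeys the same bound for $\max_i|y_i|\le L$. In view of (4.5), we may choose $C_1$ so that $C_p^ke^{-D/2}\|\bar H\|_2\le r$. Then

$$B(f,p)=\int\mathcal P\big(x,f(x_1),\dots,f(x_k)\big)\prod_ip(x_i)\,dx$$

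satisfies $|B-\mathbf EU|\le r$, and hence $|\Pi_\theta B|\le2r$, on $\mathcal M_\alpha$. Define

$$G_b(x)=k\,e_2^\top\Pi_b\,(\partial_{y_1}\mathcal P)(x,b^\top x_1,\dots,b^\top x_k).$$

By symmetry, $T_b(u,p)$ is the derivative of $f\mapsto e_2^\top\Pi_bB(f,p)$ at $f(x)=b^\top x$ in the direction $u$.

*Proof of (4.1).* The links $g(v)=v+\frac12\eta\langle t\rangle^{-s}\cos(tv+\varphi)$, $|\eta|\le1$, satisfy Assumption 2. With $\theta=b$, the quantity $e_2^\top\Pi_bB$ is a polynomial in $\eta$ of degree at most $D$, bounded by $2r$ on $[-1,1]$. By Bernstein's inequality, its derivative at zero is at most $2Dr$ in absolute value. Take $\varphi=0$ and $\varphi=\pi/2$.

*Proof of (4.2).* With $\mathcal H$ in place of $\mathcal P$, the function $G^p_{b,j}$ would equal

$$k\sigma^{-2}\,\mathbf E[\varepsilon_1e_2^\top\Pi_bH\mid X_1,\dots,X_j],$$

computed under $f(x)=b^\top x$ and $p$. Its norm is at most $Ckrn^{j/2}$, by the Cauchy–Schwarz inequality, (4.4) and $p\ge C_p^{-1}$. The truncation changes the norm by at most $kr$.

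*Proof of (4.3).* Let $b=e_1\cos\varphi+e_2\sin\varphi$. Then $F(\varphi)=e_2^\top\Pi_bB(b^\top\cdot\,,1)$ is a trigonometric polynomial of degree at most $D+2$, bounded by $2r$. So $|F'(0)|\le2(D+2)r$. On the other hand,

$$F'(0)=-e_1^\top B(e_1^\top\cdot\,,1)+T_{e_1}(e_2^\top\cdot\,,1),$$

and $e_1^\top B(e_1^\top\cdot\,,1)\ge1-r$ by (1.3). It remains to write $e_2^\top x=\int W(\xi)\chi_\xi(x)\,d\xi$ on $Q$, with $W$ a Schwartz function. □

Let $\mathcal V\subset L_2(\mathbb S)$ be the space of complex polynomials of degree at most $D+1$, and let $N=\dim\mathcal V$. The properties of $\mathcal V$ that we need are in Lemma 4.

### 4.3. Proof of Theorem 2

We may assume $k\ge3$. Let $U$ and $r$ be as in Proposition 1 with $\alpha=0$. In this subsection, $A\lesssim B$ means $A\le(2^k\log n)^CB$. In particular, $D\lesssim1$ and $N\lesssim1$.

The expressions in (4.1) and (4.2) are homogeneous polynomials in $p$. By Lemma 5, their bounds extend to all complex $p$ with $\|p\|_\infty\le3$:

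$$|T_b(\chi_{tb},p)|\lesssim r\langle t\rangle^s,\qquad \|G^p_{b,j}\|_2\lesssim rn^{j/2}\quad(j=1,2,3). \tag{4.6}$$

In particular, we may use functions $p$ that vanish on parts of the cube. For $t\ge1$, put

$$\Lambda(t)=\sup\big\{|T_b(\chi_\xi,p)|:\ b\in\mathbb S,\ \langle\xi\rangle\le t,\ 0\le p\le1\big\}.$$

The case $j=1$ of (4.6) gives

$$\Lambda(t)\lesssim r\sqrt n. \tag{4.7}$$

We prove two further inequalities. The first forces $\Lambda$ to grow almost linearly until it meets the bias allowance $rt^s$. The second, with (4.7), shows that this must happen by $t=\lambda_n$. The layered functions in the first proof are analogous to the laminates used for composite materials [Milton (2002)].

**Proposition 2.** *For $t\ge1$ and $M\ge2$,*

$$\Lambda(t)\lesssim r(Mt)^s+\frac1M\sum_{\nu\ge1}\nu^{-4}\Lambda(2\nu Mt).$$

*Proof.* Fix $b,\xi,p$ as in the definition of $\Lambda(t)$, and let $\lambda=Mt$. Divide $\mathbb R/2\pi\mathbb Z$ into $k+1$ equal arcs $I_0,\dots,I_k$. For $A\subseteq\{0,\dots,k\}$, let

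$$p_A(x)=p(x)\,1\Big\{\lambda b^\top x\in\bigcup_{j\in A}I_j\Big\}.$$

Any $k$ points miss at least one arc. Therefore $\sum_A(-1)^{|A|}\prod_{i\le k}p_A(x_i)=0$, and

$$\sum_A(-1)^{|A|}\,T_b(\chi_\xi,p_A)=0.$$

The full set $A$ gives $p_A=p$. Since $2^{k+1}\lesssim1$, it suffices to bound each of the other terms.

Suppose $j\notin A$. Choose a smooth periodic function $\phi$, supported in $I_j$, with Fourier coefficients $\phi_0=1$ and $|\phi_\nu|\le Ck^4|\nu|^{-4}$. Since $\phi(\lambda b^\top x)p_A(x)=0$,

$$T_b(\chi_\xi,p_A)=-\sum_{\nu\ne0}\phi_\nu\,T_b(\chi_{\xi+\nu\lambda b},p_A).$$

The frequency $\zeta=\xi+\nu\lambda b$ satisfies $\langle\zeta\rangle\le2|\nu|\lambda$. It is parallel to a unit vector $b'$ with $|b'-b|\le2/M$. By (4.6),

$$|T_{b'}(\chi_\zeta,p_A)|\lesssim r(|\nu|\lambda)^s.$$

With $\zeta$ and $p_A$ held fixed, $T_\bullet(\chi_\zeta,p_A)$ belongs to $\mathcal V$. By Lemma 4,

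$$|T_b(\chi_\zeta,p_A)-T_{b'}(\chi_\zeta,p_A)|\le CDM^{-1}\Lambda(2|\nu|\lambda).$$

Sum over $\nu$, using $s\le2$. □

**Proposition 3.** *For $\lambda\ge1$,*

$$\Lambda(\lambda)\lesssim E:=r\big(\lambda^s+n^{3/2}\lambda^{-d}\big).$$

*Proof.* Fix $\xi$ with $\langle\xi\rangle\le\lambda$ and a function $0\le p\le1$, extended by zero outside $Q$. We must bound the polynomial $a(b)=T_b(\chi_\xi,p)$. Define

$$K_b(z)=(k-1)\int G^p_{b,2}\big(w+\tfrac z2,w-\tfrac z2\big)\,p\big(w+\tfrac z2\big)p\big(w-\tfrac z2\big)\chi_\xi(w)\,dw. \tag{4.8}$$

By (4.6), $\|K_b\|_1\lesssim rn$.

*Step 1: two relations.* Let $\omega$ be a real multiple of $b$. The derivative of $T_b(\chi_\omega,p(1+\eta\chi_{\xi-\omega}))$ at $\eta=0$ is

$$a(b)+\int K_b(z)\chi_{\omega-\xi/2}(z)\,dz. \tag{4.9}$$

By (4.6) and Cauchy's estimate, its modulus is $\lesssim r\langle\omega\rangle^s$.

Next let $\zeta\in\mathbb R^d$ and $m=(\xi-\omega)/2$. The coefficient of $\eta\eta'$ in $T_b(\chi_\omega,p(1+\eta\chi_{m+\zeta}+\eta'\chi_{m-\zeta}))$ is

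$$2\int K_b(z)\chi_{\omega/2}(z)\cos(\zeta^\top z)\,dz+J_b(\omega,\zeta), \tag{4.10}$$

where

$$J_b(\omega,\zeta)=(k-1)(k-2)\int G^p_{b,3}\,p^{\otimes3}\,\chi_\omega(x_1)\chi_{m+\zeta}(x_2)\chi_{m-\zeta}(x_3)\,dx.$$

The modulus of (4.10) is again $\lesssim r\langle\omega\rangle^s$.

The formula for $J_b$ makes sense for all $\omega\in\mathbb R^d$. With $w=(x_2+x_3)/2$, its phase is

$$\xi^\top w+\omega^\top(x_1-w)+\zeta^\top(x_2-x_3).$$

Plancherel's theorem in $(\omega,\zeta)$ and the Cauchy–Schwarz inequality in $w\in Q$ give $\iint|J_b|^2\lesssim r^2n^3$. By Lemma 4, $J^*=\sup_b|J_b|$ satisfies

$$\iint (J^*)^2\,d\omega\,d\zeta\le N\int_{\mathbb S}\iint|J_b|^2\,d\omega\,d\zeta\,db\lesssim r^2n^3. \tag{4.11}$$

*Step 2: averaging.* Put $\mathcal K_b(z)=\lambda^{-d}K_b(z/\lambda)$. For an even function $\Phi(z)=\int\hat\Phi(\zeta)\cos(\zeta^\top z)\,d\zeta$, with $\hat\Phi$ its suitably normalized Fourier transform, let

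$$\|\Phi\|_*=\|\hat\Phi\|_1+\|\hat\Phi\|_2.$$

This norm is at most a constant times the Sobolev norm $\|\Phi\|_{H^d}$. It does not increase when $\Phi(z)$ is replaced by $\Phi(2^jz)$, $j\ge0$.

Let $\Phi_{b,t}$ be even functions indexed by $b\in\mathbb S$ and $t\in[1,2]$. Add or subtract the two instances of (4.10) with $\omega=\pm\lambda tb$ and with $\lambda\zeta$ in place of $\zeta$. Integrate against $\hat\Phi_{b,t}(\zeta)$. By (4.11),

$$\int_{\mathbb S}\int_1^2\!\!\int J^*(\pm\lambda tb,\lambda\zeta)^2\,d\zeta\,dt\,db\lesssim r^2n^3\lambda^{-2d}.$$

The Cauchy–Schwarz inequality now gives, for both $\tau=\cos$ and $\tau=\sin$,

$$\Big|\int_{\mathbb S}\int_1^2\!\!\int\mathcal K_b(z)\,\tau(tb^\top z/2)\,\Phi_{b,t}(z)\,dz\,dt\,db\Big|\lesssim E\sup_{b,t}\|\Phi_{b,t}\|_*. \tag{4.12}$$

Now fix $v\in\mathcal V$ with $\|v\|_2=1$ and a smooth probability density $\varrho$ with compact support in $(1,2)$. Let Pr be the orthogonal projection onto $\mathcal V$, and define the $\mathcal V$-valued function

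$$\Psi(z)=\chi_{-\xi/(2\lambda)}(z)\,\Pr\Big[b\mapsto v(b)\int\varrho(t)\chi_{tb}(z)\,dt\Big].$$

Average (4.9), with $\omega=\lambda tb$, against $v(b)\varrho(t)$. The function $b\mapsto\mathcal K_b(z)$ lies in $\mathcal V$, and $\mathcal V$ is closed under conjugation. Hence

$$\Big|\int av\,db+\iint\mathcal K_b(z)\,\Psi(z)(b)\,dz\,db\Big|\lesssim E. \tag{4.13}$$

Take a real orthonormal basis $(v_l)$ of $\mathcal V$. Apart from the factor $\chi_{-\xi/(2\lambda)}$, each coordinate of $\Psi$ is a constant times the Fourier transform of

$$\omega\mapsto(vv_l)(\omega/|\omega|)\,\varrho(|\omega|)\,|\omega|^{1-d}.$$

By Lemma 4, the derivatives of this compactly supported function, up to any fixed order, are $\lesssim1$. Thus

$$\|\partial^\nu\Psi(z)\|_2\lesssim\langle z\rangle^{-d},\qquad|\nu|\le d. \tag{4.14}$$

*Step 3: division.* We express $\Psi$ through the test functions in (4.12). Define self-adjoint operators on $\mathcal V$ by

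$$\mathsf A_\tau(z)w=\Pr\Big[b\mapsto w(b)\int_1^2\tau^2(tb^\top z/2)\,dt\Big],\qquad\tau\in\{\cos,\sin\}.$$

They are smooth and even in $z$. Write $\underline z=\min(1,|z|)$. For all real $y$,

$$\int_1^2\cos^2(ty/2)\,dt\ge c,\qquad\int_1^2\sin^2(ty/2)\,dt\ge c\min(1,y^2).$$

A unit vector $w\in\mathcal V$ has $|w|^2\le N$. For $z\ne0$, at least half of its squared norm therefore lies outside the band $|b^\top z|\le c|z|/N$. It follows that

$$\mathsf A_{\cos}(z)\ge cI,\qquad\mathsf A_{\sin}(z)\ge cN^{-2}\underline z^{\,2}I.$$

For $|\nu|\le d$ we also have $\|\partial^\nu\mathsf A_{\cos}\|\le C$ and $\|\partial^\nu\mathsf A_{\sin}\|\le C\underline z^{\,2-|\nu|}$. Differentiating the inverses gives

$$\|\partial^\nu\mathsf A_{\cos}^{-1}\|\le C,\qquad\|\partial^\nu\mathsf A_{\sin}^{-1}\|\lesssim\underline z^{\,-2-|\nu|}. \tag{4.15}$$

Let $\Psi_e$ and $\Psi_o$ be the even and odd parts of $\Psi$ in $z$. Since $\Psi_o(0)=0$, (4.14) yields $\|\partial^\nu\Psi_o\|_2\lesssim\underline z^{\,1-|\nu|}\langle z\rangle^{-d}$. Let $\kappa$ be a smooth radial cutoff, equal to zero for $|z|\le1$ and to one for $|z|\ge2$. Set

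$$\Phi^{\cos}_{b,t}(z)=\cos(tb^\top z/2)\,\big[\mathsf A_{\cos}(z)^{-1}\Psi_e(z)\big](b),$$

$$\Phi^{\sin}_{b,t}(z)=\kappa(nz)\sin(tb^\top z/2)\,\big[\mathsf A_{\sin}(z)^{-1}\Psi_o(z)\big](b).$$

Both functions are even in $z$, and by construction

$$\Pr\Big[b\mapsto\sum_\tau\int_1^2\tau(tb^\top z/2)\,\Phi^\tau_{b,t}(z)\,dt\Big]=\Psi_e(z)+\kappa(nz)\Psi_o(z). \tag{4.16}$$

By (4.14), (4.15) and the product rule, for $|\nu|\le d$,

$$|\partial^\nu\Phi^{\cos}_{b,t}|\lesssim\langle z\rangle^{-d},\qquad|\partial^\nu\Phi^{\sin}_{b,t}|\lesssim\underline z^{\,-|\nu|}\langle z\rangle^{-d}.$$

The first function therefore has $H^d$ norm $\lesssim1$. The second vanishes for $|z|\le1/n$. A smooth radial dyadic partition splits it into $O(\log n)$ pieces of the form $\tilde\Phi_j(2^jz)$, with $j\ge0$ and $\|\tilde\Phi_j\|_{H^d}\lesssim1$. Hence $\|\Phi^\tau_{b,t}\|_*\lesssim1$ in both cases.

By (4.12) and (4.16), the part $\Psi_e+\kappa(nz)\Psi_o$ contributes $\lesssim E$ to the double integral in (4.13). The remainder $(1-\kappa(nz))\Psi_o$ is uniformly $\lesssim1/n$. It contributes $\lesssim n^{-1}\sup_b\|K_b\|_1\lesssim r$.

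Thus $|\int av\,db|\lesssim E$ for every unit $v\in\mathcal V$. Consequently $\|a\|_\infty\le N^{1/2}\|a\|_2\lesssim E$. □

We now complete the proof of Theorem 2. By (4.7), Proposition 3 and the definition of $\lambda_n$,

$$\Lambda(t)\lesssim rt^s\qquad\text{for all }t\ge\lambda_n.$$

For $\epsilon\in(0,1]$, let $\Lambda^*=\sup_{1\le t\le\lambda_n}t^{\epsilon-1}\Lambda(t)$. This is finite by (4.7), and

$$\Lambda(t)\lesssim\Lambda^*t^{1-\epsilon}+rt^s\qquad\text{for all }t\ge1. \tag{4.17}$$

Insert (4.17) in Proposition 2. With some $\Gamma=(2^k\log n)^C\ge1$, independent of $M$ and $\epsilon$, we get

$$\Lambda^*\le\Gamma\big(rM^2\lambda_n^{s-1+\epsilon}+M^{-\epsilon}\Lambda^*\big).$$

The choice $M=(2\Gamma)^{1/\epsilon}$ gives $\Lambda^*\le(2\Gamma)^{3/\epsilon}r\lambda_n^{s-1+\epsilon}$. On the other hand, (4.3) and (4.17) give $1\lesssim\Lambda^*+r$. Therefore

$$\log(\psi_n/r)\le\frac{C(k+\log\log n)}{\epsilon}+\epsilon\log n.$$

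Take $\epsilon^2=(k+\log\log n)/(2\log n)$. □

### 4.4. Proof of Theorem 3

**Part (i).** Again assume $k\ge3$ and apply Proposition 1. We now use only admissible densities, which avoids the factors exponential in $k$.

Take $p=1$ and $\langle\xi\rangle\le\lambda$. Let $a(b)=T_b(\chi_\xi,1)$, and define $K_b$ by (4.8). Let $\omega=tb$ with $\lambda\le t\le2\lambda$, and let $u$ be the real or imaginary part of $\chi_{\xi-\omega}$. The densities

$$p_\eta=1+\eta c\lambda^{-\alpha}\Big(u-\int_Qu\Big),\qquad|\eta|\le1,$$

are admissible. By (4.1), $T_b(\chi_\omega,p_\eta)$ is a polynomial in $\eta$ of degree at most $k$, bounded by $CDr\lambda^s$. Apply Bernstein's inequality at $\eta=0$ and divide by $c\lambda^{-\alpha}$. The centering contributes $-k(\int u)T_b(\chi_\omega,1)$, which is also controlled by (4.1). Hence the expression (4.9) satisfies

$$\Big|a(b)+\int K_b\,\chi_{\omega-\xi/2}\Big|\le CkDr\lambda^\gamma. \tag{4.18}$$

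By (4.2), $\|K_b\|_2\le Ck^2rn$. Plancherel's theorem and Lemma 4 give

$$\int\sup_b\Big|\int K_b\,\chi_{\omega-\xi/2}\Big|^2d\omega\le CNk^4r^2n^2.$$

Averaging the square of (4.18) over $\lambda\le|\omega|\le2\lambda$ yields

$$\|a\|_2\le Cr\big(kD\lambda^\gamma+N^{1/2}k^2n\lambda^{-d/2}\big).$$

Take $\lambda=\max\{\langle\xi\rangle,n^{2/(2\gamma+d)}\}$. Since $k\le D$ and $N\le CD^{d-1}$,

$$|T_{e_1}(\chi_\xi,1)|\le N^{1/2}\|a\|_2\le CD^{d+1}r\,n^{2\gamma/(2\gamma+d)}\langle\xi\rangle^\gamma.$$

Substitution in (4.3) proves (i).

**Reduction for parts (ii) and (iii).** Let $w_l$ be a smooth probability density supported inside $Q_l$, and put $\beta_l=-\int f\nabla w_l$. Every $\beta_l$ is a multiple of $\theta$, and one of them has length at least $1/4$ by Lemma 1. So

$$\sum_l\beta_l\beta_l^\top\mathsf P(\mu)=a\theta,\qquad 1/64\le a\le C.$$

By Lemma 3 and rescaling, it suffices to estimate $\int f\varphi$, for a fixed smooth $\varphi$, with mean squared error $O(1/n)$. For (ii) the estimate must have order $O(\log n)$.

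**Part (ii).** We expand an inverse Gram matrix and estimate its powers without bias, as in Robins, Li, Tchetgen and van der Vaart (2008) and Kong and Valiant (2018).

Partition $Q$ into cubes of side $h\asymp n^{-1/(2\gamma)}$. Let the vector $\phi(x)$ list Lebesgue-orthonormal bases of the polynomials of degree at most $\lceil\gamma\rceil$ on these cubes. Then $|\phi|\le Ch^{-d/2}$. Put

$$S=\mathbf E\phi\phi^\top,\qquad y=\mathbf E\phi Y,\qquad w=\int\varphi\phi,\qquad A=I-S/C_p.$$

The matrix $A$ is block diagonal, and $\|A\|\le\rho:=1-C_p^{-2}$.

We have $w^\top S^{-1}y=\int\tilde f\varphi$, where $\tilde f$ is the $L_2(p)$ projection of $f$ onto the span of $\phi$. This span approximates $f$ within $Ch^s$ and $\varphi/p$ within $Ch^\alpha$. By orthogonality,

$$\Big|\int(f-\tilde f)\varphi\Big|\le Ch^\gamma\le Cn^{-1/2}.$$

Moreover, $w^\top S^{-1}y=C_p^{-1}\sum_{j\ge0}t_j$, where $t_j=w^\top A^jy$ and $|t_j|\le C\rho^j$. We may therefore stop the series at $j=C\log n$.

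For each $j$, form independent empirical versions $\hat A_1,\dots,\hat A_j,\hat y$ from subsamples of size $n_j=\lfloor n/(j+1)\rfloor$. Put $\hat t_j=w^\top\hat A_1\cdots\hat A_j\hat y$. Since $\gamma>d/2$, we have $n_jh^d\to\infty$ uniformly in these $j$. Hence, for every fixed vector $v$,

$$\mathbf E|\hat A_iv|^2\le\Big(\rho^2+\frac C{n_jh^d}\Big)|v|^2\le\rho|v|^2.$$

Each block of $y$ has norm at most $Ch^{d/2}$, so $\sup_x|\phi(x)^\top A^my|\le C\rho^m$. Now write

$$\hat t_j-t_j=\sum_{i=1}^jw^\top\hat A_1\cdots\hat A_{i-1}(\hat A_i-A)A^{j-i}y+w^\top\hat A_1\cdots\hat A_j(\hat y-y).$$

The terms are martingale differences. By the last two bounds, each has variance at most $C\rho^j/n_j$. Thus the standard deviations of the $\hat t_j$ sum to $O(n^{-1/2})$. Averaging $C_p^{-1}\sum_j\hat t_j$ over permutations gives the required U-statistic.

**Part (iii).** We use minimax balancing weights, as in Hirshberg and Wager (2021). Given the design, choose numbers $\pi_i$ with $|\pi_i|\le C_p\|\varphi\|_\infty$ to minimize

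$$\sup_f\Big|\frac1n\sum_i\pi_if(X_i)-\int f\varphi\Big|,$$

where $f$ ranges over the regression functions in $\mathcal M_0$. The minimum is at most the value at $\pi_i=\varphi(X_i)/p(X_i)$. The class is uniformly bounded, and its $\epsilon$-entropy in the supremum norm is $O(1/\epsilon)$. So that value has second moment $O(1/n)$, by the entropy integral bound [van der Vaart and Wellner (1996), Theorem 2.14.1].

Hence $n^{-1}\sum\pi_iY_i$ has mean squared error $O(1/n)$. Its symmetrization is a U-statistic of order $n$. □

## Appendix

We use three classical inequalities of Bernstein [DeVore and Lorentz (1993), Chapter 4]. A trigonometric polynomial $F$ of degree $m$ satisfies $\|F'\|_\infty\le m\|F\|_\infty$. An algebraic polynomial $F$ of degree $m$ with $|F|\le1$ on $[-1,1]$ satisfies $|F'(0)|\le m$, and also $|F(z)|\le(1+2|z|)^m$ for all $z\in\mathbb C$.

**Lemma 2.** *If $U$ is a square integrable U-statistic of order $k$ with integrable symmetric kernel $H$, then for $0\le j\le k$,*

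$$\mathbf E\big|\mathbf E[H\mid Z_1,\dots,Z_j]\big|^2\le n^j\,\mathbf E|U|^2.$$

*Proof.* Let $H_i$ be the canonical components in the Hoeffding decomposition. They are linear combinations of conditional expectations of $U$, so they are square integrable. Orthogonality gives

$$\mathbf E|U|^2=\sum_{i=0}^k\binom ki^2\binom ni^{-1}\mathbf E|H_i|^2,\qquad
\mathbf E\big|\mathbf E[H\mid Z_1,\dots,Z_j]\big|^2=\sum_{i=0}^j\binom ji\mathbf E|H_i|^2.$$

Compare the coefficients. □

**Lemma 3.** *Let $\mathsf F$ be a fixed polynomial of degree $q$. Let $\hat\vartheta$ be a vector U-statistic of order $j$ based on $\lfloor n/q\rfloor$ observations, with mean $\vartheta$ and $\mathbf E|\hat\vartheta|^2\le C$. Then some U-statistic of order $qj$ based on $n$ observations has mean $\mathsf F(\vartheta)$ and variance at most $C'\mathbf E|\hat\vartheta-\vartheta|^2$.*

*Proof.* In each monomial, estimate the factors from disjoint subsamples. A product of independent variables with means $\vartheta_i$ and variances $v_i$ has variance $\prod(\vartheta_i^2+v_i)-\prod\vartheta_i^2\le C'\sum v_i$. The resulting statistic is a sum of functions of at most $qj$ observations. Averaging over permutations makes it a U-statistic, preserves its mean and does not increase its variance. □

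**Lemma 4.** *We have $N\le CD^{d-1}$, and every $v\in\mathcal V$ satisfies $\|v\|_\infty^2\le N\|v\|_2^2$. On $1\le|\omega|\le2$, the derivatives of order $j$ of $v(\omega/|\omega|)$ are bounded by $C_jD^j\|v\|_\infty$. In particular, $v$ is Lipschitz on $\mathbb S$ with constant $CD\|v\|_\infty$.*

*Proof.* On the sphere, every polynomial can be reduced to degree at most one in the last coordinate, which bounds $N$. The sum of the squared moduli of an orthonormal basis of $\mathcal V$ is rotation invariant, and so equals $N$. This gives the second assertion.

The operators $\omega_i\partial_j-\omega_j\partial_i$ preserve $\mathcal V$. By Bernstein's inequality they have norm at most $D+1$ for the supremum norm. On functions homogeneous of degree zero,

$$\partial_j=|\omega|^{-2}\sum_i\omega_i(\omega_i\partial_j-\omega_j\partial_i).$$

Iterating this identity gives the derivative bounds. □

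**Lemma 5.** *Let $F$ be a homogeneous polynomial of degree at most $k$ on complex $L_\infty(Q)$, with values in a normed space. Suppose that $\|F(p)\|\le1$ for every density with $C_p^{-1}\le p\le C_p$. Then $\|F(p)\|\le C^k$ for every complex $p$ with $\|p\|_\infty\le3$.*

*Proof.* Let $c_0=(C_p-1)/(C_p+1)$. If $u$ is real and $\|u-1\|_\infty\le c_0$, then $u/\int u$ is one of the given densities. By homogeneity, $\|F(u)\|\le2^k$. Hence the polynomial

$$(z_1,z_2)\mapsto F\Big(1+\frac{c_0}8\big(z_1\operatorname{Re}(p-1)+z_2\operatorname{Im}p\big)\Big)$$

is bounded by $2^k$ on $[-1,1]^2$. Its value at $(8/c_0,8i/c_0)$ is $F(p)$. Compose it with a linear functional of norm one, and apply Bernstein's growth inequality in each variable. □
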